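\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,array,hyperref}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Risk}{\mathcal{R}_T}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Error distributions of spatial averages with missing observations: What an incomplete record can and cannot reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spatial average from an incomplete network differs from the complete average by an error that is never observed. We ask whether the distribution of this error can be learned from $T$ incomplete snapshots alone, with no reference field and no assumption on the moments or spatial dependence of the field. Sites report independently with a known probability $\alpha\in(0,1)$. First, for the usual ratio estimator it can, at every availability and uniformly over network sizes and weights. The minimax error in the distribution function is at most of order $(\log T)^{-1/2}$, and this order is exact for every network whose effective number of sites exceeds a multiple of $\log T$. Second, the slow rate can be removed at vanishing cost. A random perturbation of the average, which raises its mean squared error by a factor of at most $1+C/\log T$ for every field, makes the rate polynomial in $T$. A perturbation smaller by a constant factor leaves the rate logarithmic. Third, the rate $T^{-1/2}$ is attainable by some averaging rule, uniformly over networks, if and only if $\alpha\ge\frac12$. The threshold known for convergence of the delta-method series is therefore also a limit on every method of averaging. The upper bounds are constructive and give error bars that approach those available from a complete reference field.
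\end{abstract}

\section*{Keywords}
Ratio estimator; Coverage error; Missing completely at random; Minimax rate; Deconvolution; Distribution-free inference

\section{Introduction}

A regional mean of rainfall or temperature is usually computed from whichever stations happened to report, and its users need to know how far it may lie from the mean of the whole network. In climate and hydrological work this coverage error is commonly assessed by masking a reference field, such as a reanalysis or a much denser gauge network \cite{Villarini2008,CowtanWay2014}. The assessment is then only as good as the reference. This paper asks whether the reference is needed.

An analytical alternative is the delta method. Seshadri \cite{Seshadri2018} derived a first-order variance for weighted averages with missing data. Seshadri and Pal Majumder \cite{SPM2026} bounded the truncation error of such formulas, and showed that the underlying series converges only when the availability exceeds one half. They take the moments of the field as known, and list the estimation of these moments and the distribution theory among the matters left for later work. Even an exact variance, however, does not give the probability that an error bar is exceeded. If rain falls at one gauge only, the error takes one and the same value whenever that gauge is silent, and its distribution is far from normal however large the network.

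We use the model of \cite{Seshadri2018,SPM2026}. There are $N$ sites with weights $\beta_i>0$ that sum to one, and the field $r=(r_1,\dots,r_N)$ has an arbitrary distribution $\mu$ on $\mathbb R^N$. The reporting indicators $s_i$ are independent Bernoulli$(\alpha)$ variables, independent of the field. We write $q=1-\alpha$ and $A=\{i:s_i=1\}$. The complete average and the ratio estimator are
\begin{equation}
\bar r=\sum_i\beta_ir_i,\qquad
\widehat r=\frac RS=\frac{\sum_i\beta_is_ir_i}{\sum_i\beta_is_i}.
\end{equation}
When $S=0$ the estimator takes a fixed value, which after a shift of the field we may take to be zero. A \emph{snapshot} consists of $A$ and the values $r_i$, $i\in A$. The \emph{record} consists of $T\ge2$ independent snapshots. A snapshot is complete with probability $\alpha^N$, so a large network typically never reveals a single value of the error $\widehat r-\bar r$.

Related problems have been studied in several fields. The closest result is the symmetric calibration of Luo and Zhou \cite{LuoZhou2025}, who obtain distribution-free intervals for a sum of missing values by withholding an equally large set of observed ones. This requires at least as many observed values as missing ones. It also requires a predictor that ignores the withheld set, which excludes $\widehat r$. In lossy population recovery, the probability of one binary pattern is estimated from randomly erased copies \cite{MoitraSaks2013}. There the optimal rate is always polynomial, and it is parametric exactly when $\alpha\ge\frac12$ \cite{PSW2017}. Our problem differs because the field is real valued and of unknown scale, and because the error depends jointly on the reported and the missing values. The answer also differs: for $\widehat r$ the rate is logarithmic on both sides of one half.

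We separate three questions. The first is how accurately the error distribution of $\widehat r$ can be learned. The second is whether a slight change to the average makes this easier. The third is what limits remain when the average may be changed arbitrarily. The contributions are the following.
\begin{enumerate}
\item The error distribution of the ratio estimator can be learned at every availability, uniformly over all networks and all field distributions, and the minimax rate is $(\log T)^{-1/2}$ (Theorem~\ref{thm:ratio}).
\item A random perturbation whose variance is of relative order $1/\log T$ gives a polynomial rate, and no perturbation of smaller order does (Theorem~\ref{thm:dither}). This yields error bars of nearly the ideal width (Corollary~\ref{cor:bars}).
\item For $\alpha<\frac12$, no averaging rule of any kind has an error distribution that can be learned at the rate $T^{-1/2}$ in large networks (Theorem~\ref{thm:half}). The converse follows from the idea of \cite{LuoZhou2025}.
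\end{enumerate}

Several ingredients have precedents. The resummation in Lemma~\ref{lem:top} follows the treatment of divergent thinning series in species estimation \cite{GoodToulmin1956,OSW2016} and population recovery, and especially the recovery of short subwords from a deletion channel \cite{Chen2021}. Band-limited kernels are standard in deconvolution \cite{StefanskiCarroll1990}. Lattice effects, and their removal by smoothing, are familiar from the bootstrap \cite{Singh1981,Lahiri1993}. The reduction to thinned counts in Appendix~\ref{app:half} is that of \cite{PSW2017}.

Section~\ref{sec:results} states the results, Section~\ref{sec:construction} constructs the estimator, and Section~\ref{sec:discussion} discusses implications and limitations. The proofs are in Appendices~\ref{app:tools}--\ref{app:half}.

\section{Minimax rate, dithering, and the availability threshold}
\label{sec:results}

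An \emph{averaging rule} $\widetilde r$ is any real measurable function of one snapshot and of independent auxiliary randomness. Its error distribution, and the minimax error with which that distribution can be learned, are
\[
F(x)=\PP(\widetilde r-\bar r\le x),\qquad
\Risk(\widetilde r)=\inf_{\widehat F}\,\sup_\mu\,\E\sup_x|\widehat F(x)-F(x)|.
\]
The infimum is over all estimators, possibly randomized, that use the record, the weights, and $\alpha$. The supremum is over all distributions on $\mathbb R^N$. As in \cite{SPM2026}, we write $W_2=\sum_i\beta_i^2$, so that $1/W_2$ is the effective number of sites and $\rho^2=qW_2/\alpha$ is the squared coefficient of variation of $S$.

Throughout, $0<\alpha<1$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\subsection{The ratio estimator}

\begin{Theorem}[Minimax rate for the ratio estimator]\label{thm:ratio}
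(i) For every $N$ and all weights,
\[
\Risk(\widehat r)\le\frac{C}{\sqrt{\log T}}.
\]
(ii) For every network with $W_2\le c/\log T$,
\[
\Risk(\widehat r)\ge\frac{c}{\sqrt{\log T}}.
\]
\end{Theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:log}. By part (i), the length of record needed for a given accuracy does not grow with the network. Part (ii) applies when $\rho$ is small, which is the regime most favorable to the delta method. For uniform weights its condition reads $N\ge C\log T$. This has the right order, since for $N\le c\log T$ the record contains a power of $T$ complete snapshots.

The obstruction is arithmetic. If the products $\beta_ir_i$ are integers, the linearized error $R/\alpha-\bar r$ lies on a lattice whose offset is set by $\bar r$. That offset depends on all the missing values, and the record says almost nothing about it.

\subsection{A polynomial rate at vanishing cost}

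A lattice can be erased by adding a little noise, which we call dither. To measure its size, we say that a rule is \emph{$\eta$-close} to the ratio estimator if
\[
\E\big[(\widetilde r-\widehat r)^2\mid r\big]\le\eta\,\E\big[(\widehat r-\bar r)^2\mid r\big]
\qquad\text{for every }r\in\mathbb R^N .
\]

\begin{Theorem}[Dither of relative variance $1/\log T$ is sufficient and necessary]\label{thm:dither}
(i) For every $N$ and all weights there is a rule $\widetilde r$, which is $(C/\log T)$-close to $\widehat r$, such that
\[
\Risk(\widetilde r)\le C\,T^{-c}.
\]
For every field, its mean squared error is at most $1+C/\log T$ times that of $\widehat r$.

(ii) If $W_2\le c/\log T$, then every rule that is $(c/\log T)$-close to $\widehat r$ has $\Risk(\widetilde r)\ge c/\sqrt{\log T}$.
\end{Theorem}

The rule is defined in Section~\ref{sec:rule}, and the proofs are in Appendices~\ref{app:upper} and~\ref{app:log}. The estimator $\widehat F$ is the distribution function of a finite signed measure $\widehat\nu$, and it gives error bars directly.

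\begin{Corollary}[Error bars without a reference field]\label{cor:bars}
Let $\widetilde r$ be the rule of Theorem~\ref{thm:dither}(i) and let $\Delta=\sup_x|\widehat F(x)-F(x)|$, so that $\E\Delta\le CT^{-c}$. For $0<\delta<1$, let $\widehat x$ be the least $x\ge0$ with $\widehat\nu([-x,x])\ge1-\delta$, or $\infty$ if there is none. Then, for a new snapshot,
\[
\PP\big(|\widetilde r-\bar r|\le\widehat x\big)\ge1-\delta-2\,\E\Delta .
\]
Moreover, $\widehat x$ is at most any half-width whose true coverage is at least $1-\delta+2\Delta$.
\end{Corollary}

\textbf{Proof.} The estimated and true masses of every closed interval differ by at most $2\Delta$. \hfill$\square$

\subsection{The threshold at one half}

\begin{Theorem}[The parametric rate]\label{thm:half}
(i) If $\alpha\ge\frac12$, then for every network there is a rule with $\Risk(\widetilde r)\le4/\sqrt T$.

(ii) If $\alpha<\frac12$, there is $\kappa=\kappa(\alpha)<\frac12$ with the following property. For every $T$, every $N\ge N_0(\alpha,T)$, all weights, and every rule $\widetilde r$,
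\[
\Risk(\widetilde r)\ge c\,T^{-\kappa}.
\]
\end{Theorem}

Part (i) is the symmetric calibration of \cite{LuoZhou2025} in the present notation. Withhold each reported site with probability $q/\alpha$, and call the withheld set $H$. Let $\widehat r'$ be the ratio estimator on $A\setminus H$, and use it to fill the gaps, so that $\widetilde r=R+(1-S)\widehat r'$. The error is $\sum_{i\notin A}\beta_i(\widehat r'-r_i)$. Each site is missing with probability $q$ and withheld with probability $q$, so the observable quantity $\sum_{i\in H}\beta_i(\widehat r'-r_i)$ has the same distribution. Equation~\eqref{eq:uniform} below bounds the error of its empirical distribution, which proves (i). The first-order variance of this rule is $\alpha^2/(2\alpha-1)$ times that of $\widehat r$, and at $\alpha=\frac12$ the rule degenerates to filling the gaps with a constant.

Part (ii) is proved in Appendix~\ref{app:half}. The rule there may be nonlinear, randomized, or arbitrarily inaccurate. Table~\ref{tab:three} collects the three answers.

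\begin{table}[t]
\centering\small
\caption{How well the error distribution can be learned in large networks, according to how much the average may be changed.}
\label{tab:three}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\linewidth}>{\raggedright\arraybackslash}p{0.23\linewidth}>{\raggedright\arraybackslash}p{0.31\linewidth}l}
\hline
Rule & Rate & Reason & Where\\
\hline
Ratio estimator & $(\log T)^{-1/2}$ at every $\alpha$ & The missing values hide the offset of a lattice & Theorem~\ref{thm:ratio}\\
Dithered ratio estimator & Polynomial at every $\alpha$ & Dither removes the frequencies that cannot be learned & Theorem~\ref{thm:dither}\\
Any rule & $T^{-1/2}$ attainable exactly when $\alpha\ge\frac12$ & Reported sites can imitate the missing ones only if they are as numerous & Theorem~\ref{thm:half}\\
\hline
\end{tabular}
\end{table}

\section{The estimator and its properties}
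\label{sec:construction}

From each snapshot we build a signed measure whose expectation is close to the error distribution for that field. The few largest contributions to the error are restored by resummation, and the rest by deconvolution. The construction has one parameter, an integer $k\ge1$, which will be proportional to $\log T$. The field is held fixed in this section, and $\|\cdot\|$ denotes the total variation norm of a signed measure.

If $N\le k$ we take $\widetilde r=\widehat r$. We then assign to a complete snapshot $\alpha^{-N}$ times the error distribution of its field, and to any other snapshot the zero measure. This is unbiased and has norm at most $\alpha^{-k}$. From now on $N>k$.

\subsection{The dithered average}
\label{sec:rule}

Define $\gamma$ by $(1-\gamma)^4=q$, and put
\[
K=\lceil2k/\gamma\rceil\le3k/\gamma,\qquad D=(24/\gamma^3)^{1/2}.
\]
For each reported site, draw four Bernoulli$(\gamma)$ indicators, independent except that they are conditioned not to be all zero. This writes $A=A_1\cup A_2\cup A_3\cup A_4$, where the $A_j$ are independent and each contains every site independently with probability $\gamma$. We call such sets $\gamma$-samples. For a set $I$ of sites, a center $a$, and a scale $\lambda>0$, let
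\[
n_I(a,\lambda)=\sum_{i\in I}\min\Big\{1,\frac{\beta_i^2(r_i-a)^2}{\lambda^2}\Big\}.
\]
This is the effective number of sites of $I$ that matter at scale $\lambda$. We omit the subscript when $I$ is the whole network.

\paragraph{Center.} Let $\omega_i=\min\{1,\beta_i^2/t_0^2\}$, with $t_0>0$ chosen so that $\sum_i\omega_i=k/4$. Define the good event
\[
G=\Big\{\sum_{i\in A_1}\omega_i\ge\gamma k/8\Big\}.
\]
On $G$, let $r_0$ be the smallest $\omega$-weighted median of the values $r_i$, $i\in A_1$, and put $u_i=\beta_i(r_i-r_0)$.

\paragraph{Scale.} On $G$, let $d$ be the largest $\lambda>0$ with $n_{A_2}(r_0,\lambda)\ge k$. Set $d=0$ if there is no such $\lambda$, or if $G$ fails.

\paragraph{Dither.} Let $\zeta$ be independent of everything else, with density $\frac{3}{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. It has mean zero and variance $12$, and its characteristic function vanishes outside $[-1,1]$. The dithered average is
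\begin{equation}\label{eq:rule}
\widetilde r=\widehat r+\frac{Dd}{S}\,\zeta\quad\text{if }d>0,\qquad \widetilde r=\widehat r\quad\text{if }d=0.
\end{equation}

For a vector $y$, write $\tau_K(y)=\min_{|J|\le K}\sum_{i\notin J}y_i^2$ for its sum of squares after the $K$ largest entries are removed. The next lemma shows that $d$ is small enough to do little harm and large enough to permit deconvolution.

\begin{Lemma}[Size of the dither]\label{lem:scale}
(i) If $d>0$, then $n_A(a,d)\ge\gamma k/16$ for every real $a$.

(ii) $\PP(G^c)\le e^{-\gamma k/32}$, and $\PP\big(G,\ \tau_K(u)>Kd^2\big)\le e^{-k/4}$.
\end{Lemma}

The proof is given in Appendix~\ref{app:scale}.

\subsection{Restoring the largest contributions}

\begin{Lemma}[Recovery of the leading sites]\label{lem:top}
Consider a finite ranked list of at least $K$ items, and let $J_0$ be the set of the first $K$. Suppose that each set $J$ of $K$ items carries a signed measure $f(J)$ with $\|f(J)\|\le B$. Let $A_3$ be a $\gamma$-sample. For $J\subseteq A_3$, let $m(J)$ count the members of $A_3\setminus J$ ranked before the last member of $J$. There are real numbers $w_m$, depending only on $\gamma$ and $K$, such that
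\[
\widehat f=\gamma^{-K}\sum_{J\subseteq A_3,\ |J|=K}w_{m(J)}f(J)
\]
satisfies $\|\widehat f\|\le Be^{CK}$ and $\|\E\widehat f-f(J_0)\|\le Be^{-K}$.
\end{Lemma}

The proof is given in Appendix~\ref{app:recover}. Only the relative ranks of sampled items are used, and the bounds do not depend on the length of the list. The unbiased choice would be $w_m=\{-(1-\gamma)/\gamma\}^m$. At sampling rate $\alpha$ this is the geometric sequence that governs the delta-method series in \cite{SPM2026}, and it grows when the rate is below one half. We resum it by a conformal change of variable.

\subsection{Deconvolution of the remainder}

\begin{Proposition}[Recovery of a smoothed sum]\label{prop:sum}
Fix $b\ge0$ and $\mathcal E\ge0$, and put $B=5e^{\mathcal E/\gamma^2}$. Suppose that $y\in\mathbb R^N$ is observed on two independent $\gamma$-samples $A_3$ and $A_4$, and let $\nu_y$ be the distribution of $\sum_iy_i+b\zeta$. There is a signed measure $\widehat f$, computed from the observed entries, with the following properties.

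(i) For every $y$, $\|\widehat f\|\le Be^{CK}$ and $\|\E\widehat f-\nu_y\|\le3B$.

(ii) If $\tau_K(y)\le\mathcal Eb^2$, then $\|\E\widehat f-\nu_y\|\le Be^{-K}$.
\end{Proposition}

The proof is given in Appendix~\ref{app:recover}. The second bound in (i) is essential. When the scale $b$ is too small, the bias is of order $B$ rather than $Be^{CK}$, and the small probability in Lemma~\ref{lem:scale}(ii) can absorb it.

\subsection{The estimated error distribution}

Given a snapshot, form $A_1,\dots,A_4$, $r_0$, and $d$ as above. If $G$ fails, return the zero measure. Otherwise simulate two new independent $\gamma$-samples $A_3^*$ and $A_4^*$. Let $s_i^*$ be the indicators of $A^*=A_1\cup A_2\cup A_3^*\cup A_4^*$, and put
\[
S^*=\sum_i\beta_is_i^*>0,\qquad y_i=(s_i^*-S^*)\,u_i .
\]
Then $\sum_iy_i/S^*$ is the error that $\widehat r$ would make under the reporting pattern $A^*$. The vector $y$ does not depend on $A_3$ or $A_4$, and its entries are known on both sets. Apply Proposition~\ref{prop:sum} with $b=Dd$ and $\mathcal E=K/D^2$, and return the image of $\widehat f$ under $x\mapsto x/S^*$.

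Let $\widehat\nu_t$ be the measure returned for snapshot $t$. The estimate is
\[
\widehat\nu=\frac1T\sum_{t=1}^T\widehat\nu_t,\qquad\widehat F(x)=\widehat\nu\big((-\infty,x]\big).
\]

\begin{Proposition}[Bias and size for one snapshot]\label{prop:one}
Let $\nu_r$ be the distribution of $\widetilde r-\bar r$ given the field $r$. For every $N$, all weights, and every $r$,
\[
\|\widehat\nu_t\|\le e^{C_1k},\qquad\big\|\E[\widehat\nu_t\mid r]-\nu_r\big\|\le21\,e^{-\gamma k/32},
\]
where $C_1$ depends only on $\alpha$.
\end{Proposition}

The proof is given in Appendix~\ref{app:recover}.

\begin{remark}[Dependence in time]
These bounds hold for each field separately. The upper bounds of Section~\ref{sec:results} therefore hold for an arbitrary sequence of fields, with $F$ replaced by the time average of their error distributions. Only the reporting patterns must be independent over time and independent of the fields.
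\end{remark}

\section{Discussion and conclusions}
\label{sec:discussion}

When sites report independently, a complete reference field is not needed in principle. The incomplete record determines the distribution of the coverage error, to an accuracy that does not depend on the size of the network, the weights, or the tails and correlations of the field. This remains true at low availability, where the delta-method series diverges and there are too few reported sites to imitate the missing ones.

The results also separate two qualities of an average: how small its error is, and how well that error can be known. The ratio estimator and its dithered version have asymptotically the same mean squared error for every field. Yet in the worst case the record needed for accuracy $\varepsilon$ has length exponential in $\varepsilon^{-2}$ for the first, and polynomial in $1/\varepsilon$ for the second. Availability one half enters only when the parametric rate is demanded.

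There are several limitations. The constants are large and have not been optimized, and the construction has not been tested numerically. It establishes rates, and is not proposed in this form for records of ordinary length. At high availability the withholding rule of Theorem~\ref{thm:half}(i) is much simpler. The lower bounds concern the worst case, and a correct model of the field can do better. We have not found the best polynomial exponent for $\alpha<\frac12$. Finally, the availability is taken as known and common to all sites, and clustered or persistent outages are not covered.

\appendix

\section{Tools used in the proofs}
\label{app:tools}

\paragraph{Concentration and anticoncentration.}
If $Z$ is a sum of independent variables with values in $[0,1]$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\PP(Z\le\tfrac12\E Z)\le e^{-\E Z/8}.
\end{equation}
Let $X_i$ be independent, and let $X_i'$ be independent copies. Esseen's inequality \cite{Esseen1968} states that there is an absolute constant $C_0$ such that, for every closed interval $I$ of length $\lambda>0$,
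\begin{equation}\label{eq:esseen}
\PP\Big(\sum_iX_i\in I\Big)\le C_0\Big(\sum_i\E\min\{1,(X_i-X_i')^2/\lambda^2\}\Big)^{-1/2}.
\end{equation}

\paragraph{Averages of signed measures.}
If $\nu_1,\dots,\nu_T$ are independent random signed measures of norm at most $M$, then
\begin{equation}\label{eq:uniform}
\E\sup_x\Big|\frac1T\sum_t(\nu_t-\E\nu_t)\big((-\infty,x]\big)\Big|\le\frac{4M}{\sqrt T}.
\end{equation}
To see this, draw $X_t$ from $|\nu_t|/\|\nu_t\|$, and let $a_t$ be $\|\nu_t\|$ times the sign of $\nu_t$ at $X_t$, with $a_t=0$ if $\nu_t=0$. Then $\nu_t=\E[a_t\delta_{X_t}\mid\nu_t]$, so by Jensen's inequality it is enough to treat the measures $a_t\delta_{X_t}$. Symmetrization with random signs costs a factor $2$. After the $X_t$ are sorted, Doob's $L^2$ inequality bounds the expected largest partial sum by $2M\sqrt T$.

\paragraph{Two-point lower bounds.}
Suppose that two field distributions $\mu_\pm$ give distributions of the record within total variation distance $\frac12$. The two risks of any estimator then sum to at least $\frac12\sup_x|F_+(x)-F_-(x)|$. Integration by parts gives, for every bounded absolutely continuous $h$ with $0<\|h'\|_1<\infty$,
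\begin{equation}\label{eq:lecam}
\Risk(\widetilde r)\ge\frac{|\E_+h(\widetilde r-\bar r)-\E_-h(\widetilde r-\bar r)|}{4\|h'\|_1}.
\end{equation}

\section{Why the dither has the right size (Lemma~\ref{lem:scale})}
\label{app:scale}

\paragraph{Part (i).}
Since $\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2\min\{1,y^2\}$,
\[
k\le n_{A_2}(r_0,d)\le2\,n_{A_2}(a,d)+2\sum_i\min\{1,\beta_i^2(a-r_0)^2/d^2\}.
\]
If $n_{A_2}(a,d)\ge k/4$ we are done. Otherwise the last sum exceeds $k/4=\sum_i\omega_i$, which forces $|a-r_0|/d>1/t_0$. Consider the sites of $A_1$ whose values equal $r_0$ or lie on the side of $r_0$ opposite to $a$. Each has $|r_i-a|\ge|r_0-a|$, and so contributes at least $\omega_i$ to $n_A(a,d)$. Because $r_0$ is a weighted median and $G$ holds, these contributions total at least $\gamma k/16$.

\paragraph{Part (ii).}
The bound on $\PP(G^c)$ is Eq.~\eqref{eq:chernoff} with mean $\gamma k/4$. Now condition on a set $A_1$ for which $G$ holds. This fixes $r_0$ and $u$. If $u$ has at most $K$ nonzero entries, then $\tau_K(u)=0$. Otherwise, by continuity, $n(r_0,\lambda_0)=K$ for some $\lambda_0>0$. At most $K$ entries then have $|u_i|\ge\lambda_0$, and the squares of the others sum to at most $K\lambda_0^2$. Hence $\tau_K(u)\le K\lambda_0^2$. The variable $n_{A_2}(r_0,\lambda_0)$ has mean $\gamma K\ge2k$. By Eq.~\eqref{eq:chernoff} it is at least $k$, so that $d\ge\lambda_0$, except with probability at most $e^{-k/4}$. \hfill$\square$

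\section{Why one snapshot gives a nearly unbiased estimate (Lemma~\ref{lem:top}, Propositions~\ref{prop:sum} and~\ref{prop:one})}
\label{app:recover}

\paragraph{The leading sites.}
Put $p=1-\gamma$ and
\[
z(v)=\frac{p-v}{1-pv},\qquad \psi(v)=\frac{z(v)-p}{\gamma}=-\frac{(1+p)v}{1-pv}.
\]
The function $z$ maps the open unit disc onto itself, and $z(p)=0$. For a power series $g(v)=\sum_jg_jv^j$, let $\mathcal T[g]=\sum_{j\le L}g_jp^j$, with $L$ chosen below. Define $w_m=\mathcal T[\psi^m]$.

Let $\ell(J)$ count all items outside $J$ that are ranked before its last member. At most $\binom{\ell+K-1}{\ell}$ sets have $\ell(J)=\ell$, and only $J_0$ has $\ell(J)=0$. Likewise, at most $\binom{m+K-1}{m}$ subsets of $A_3$ have $m(J)=m$. We use the identity $\sum_\ell\binom{\ell+K-1}{\ell}x^\ell=(1-x)^{-K}$ twice.

On $|v|=\frac14$ we have $|\psi|\le\frac23$. Cauchy's estimate gives $|w_m|\le4^{L+1}(2/3)^m$, and hence
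\[
\|\widehat f\|\le B\,4^{L+1}(3/\gamma)^K.
\]
The event $J\subseteq A_3$ has probability $\gamma^K$, and given this event $m(J)$ is $\Bin(\ell(J),\gamma)$. Since $\mathcal T$ is linear and $p+\gamma\psi=z$,
\[
\E\widehat f=\sum_J\mathcal T\big[z^{\ell(J)}\big]f(J).
\]
The term $J_0$ equals $f(J_0)$. Let $z_*<1$ be the maximum of $|z|$ on $|v|=\sqrt p$. For $\ell\ge1$ the full Taylor series of $z^\ell$ sums to zero at $v=p$, so Cauchy's estimate gives $|\mathcal T[z^\ell]|\le z_*^\ell\sum_{j>L}p^{j/2}$. Therefore
\[
\|\E\widehat f-f(J_0)\|\le B\,(1-z_*)^{-K}\,\frac{p^{(L+1)/2}}{1-\sqrt p}.
\]
Taking $L$ to be a sufficiently large multiple of $K$ proves Lemma~\ref{lem:top}. \hfill$\square$

\paragraph{The smoothed sum.}
Append $K$ zero entries to $y$, and simulate their membership of $A_3$ and $A_4$. Rank the entries by decreasing $|y_i|$, breaking ties by index. For a set $J$ of $K$ entries, let $I(J)$ consist of the members of $A_4$ ranked after all of $J$. If $\sum_{i\in I(J)}y_i^2>\mathcal Eb^2$, put $f(J)=0$. Otherwise let $f(J)$ be the distribution of $\sum_{i\in J}y_i+b\zeta$, convolved with all the signed measures
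\[
\delta_0+\gamma^{-1}(\delta_{y_i}-\delta_0),\qquad i\in I(J).
\]
For $J\subseteq A_3$, both $f(J)$ and $m(J)$ can be computed from the observed entries.

We claim that $\|f(J)\|\le B$. If $b=0$, then $f(J)$ is zero or a point mass. If $b>0$, rescale so that $b=1$, and suppose that $f(J)\ne0$. After a translation, $f(J)$ has a density $\xi$ with Fourier transform
\[
h(t)=\E e^{it\zeta}\prod_{j\in I(J)}g(ty_j),\qquad
g(\theta)=e^{-i\theta/\gamma}\Big(1+\frac{e^{i\theta}-1}{\gamma}\Big).
\]
Direct calculation gives
\[
|g(\theta)|^2=1+\frac{1-\gamma}{\gamma^2}|e^{i\theta}-1|^2\le e^{\theta^2/\gamma^2},\qquad
|g'(\theta)|=\frac{1-\gamma}{\gamma^2}|e^{i\theta}-1|\le\frac{|\theta|}{\gamma^2}.
\]
The function $h$ vanishes outside $[-1,1]$, and $\E|\zeta|\le4$. Hence $|h|\le e^{\mathcal E/(2\gamma^2)}$ and $|h'|\le(4+\mathcal E/\gamma^2)e^{\mathcal E/(2\gamma^2)}$. By the Cauchy--Schwarz inequality and Plancherel's identity,
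\[
\|\xi\|_1\le\Big(\pi\int(1+x^2)\xi(x)^2\,dx\Big)^{1/2}
=\Big(\frac12\int_{-1}^1\big(|h|^2+|h'|^2\big)\,dt\Big)^{1/2}\le\sup|h|+\sup|h'|\le B .
\]

Now apply Lemma~\ref{lem:top} conditionally on $A_4$. It gives $\|\widehat f\|\le Be^{CK}$ and $\|\E\widehat f-\E f(J_0)\|\le Be^{-K}$. Since $\|\E f(J_0)-\nu_y\|\le B+1$, part (i) follows. If $\tau_K(y)\le\mathcal Eb^2$, then $f(J_0)$ is never set to zero. Each entry outside $J_0$ then contributes an independent factor with mean
\[
(1-\gamma)\delta_0+\gamma\{\delta_0+\gamma^{-1}(\delta_{y_i}-\delta_0)\}=\delta_{y_i}.
\]
Thus $\E f(J_0)=\nu_y$, which proves part (ii) of Proposition~\ref{prop:sum}. \hfill$\square$

\paragraph{One snapshot.}
The case $N\le k$ was settled at the start of Section~\ref{sec:construction}. For $N>k$, the choice of $D$ gives $\mathcal E/\gamma^2\le k/8$. Hence $B\le5e^{k/8}$, and the bound on the norm follows.

The triples $(A_1,A_2,A^*)$ and $(A_1,A_2,A)$ have the same distribution, and $G$, $r_0$, and $d$ depend only on the first two sets. By Eq.~\eqref{eq:rule}, the part of $\nu_r$ that comes from $G$ is therefore the distribution of $(\sum_iy_i+b\zeta)/S^*$ restricted to $G$. Since $|y_i|\le|u_i|$, the inequality $\tau_K(u)\le Kd^2$ implies $\tau_K(y)\le\mathcal Eb^2$. We apply Proposition~\ref{prop:sum} conditionally on $(A_1,A_2,A^*)$, and then Lemma~\ref{lem:scale}(ii), to obtain
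\[
\big\|\E[\widehat\nu_t\mid r]-\nu_r\big\|\le e^{-\gamma k/32}+3Be^{-k/4}+Be^{-K}\le21\,e^{-\gamma k/32}.
\]
This proves Proposition~\ref{prop:one}. \hfill$\square$

\section{Why the upper bounds hold (Theorems~\ref{thm:ratio}(i) and~\ref{thm:dither}(i))}
\label{app:upper}

Take $k=\lfloor\log T/(4C_1)\rfloor$. If $k=0$, then $T$ is bounded and the claims hold trivially with $\widetilde r=\widehat r$ and $\widehat\nu=0$. Otherwise Proposition~\ref{prop:one} and Eq.~\eqref{eq:uniform} give
\[
\E\sup_x|\widehat F(x)-F(x)|\le21\,e^{-\gamma k/32}+4T^{-1/4}\le CT^{-c}
\]
for the dithered average. It remains to compare $\widetilde r$ with $\widehat r$. We fix the field and assume $N>k$, since otherwise the two rules coincide.

\paragraph{The dither barely changes the mean squared error.}
Put $v_i=\beta_i(r_i-\bar r)$, $W=\sum_is_iv_i$, and $Q=\sum_is_iv_i^2$. On $S>0$ we have $\widehat r-\bar r=W/S$. For $t\ge0$, reweight the distribution of the reporting pattern by $e^{-tS}$. The indicators remain independent, with probabilities $\alpha_i\le\alpha$. Under the reweighted distribution the second moment of $W$ is at least its variance, $\sum_i\alpha_i(1-\alpha_i)v_i^2\ge q\sum_i\alpha_iv_i^2$. That is,
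\[
\E[W^2e^{-tS}]\ge q\,\E[Qe^{-tS}].
\]
Multiply by $t$ and integrate over $t>0$. Since $W=Q=0$ when $S=0$,
\[
\E(\widehat r-\bar r)^2\ge q\,\E[Q/S^2;\,S>0].
\]
Lemma~\ref{lem:scale}(i) with $a=\bar r$ gives $d^2\le16Q/(\gamma k)$. Consequently
\[
\E(\widetilde r-\widehat r)^2=12D^2\,\E[d^2/S^2;\,S>0]\le\frac{192D^2}{q\gamma k}\,\E(\widehat r-\bar r)^2 .
\]
Because $\zeta$ is independent and has mean zero, the mean squared error increases by exactly the left side. This proves Theorem~\ref{thm:dither}(i).

\paragraph{The dither barely changes the distribution function.}
Fix $x$, and put $a=\bar r+x$ and $W_a=\sum_is_i\beta_i(r_i-a)$. When $d>0$, the events $\{\widehat r-\bar r\le x\}$ and $\{\widetilde r-\bar r\le x\}$ are $\{W_a\le0\}$ and $\{W_a+Dd\zeta\le0\}$. They can therefore differ only if $d>0$ and $|W_a|\le Dd|\zeta|$.

Let $\lambda_*$ be the largest $\lambda$ with $n(a,\lambda)\ge\gamma k/16$. By Lemma~\ref{lem:scale}(i), $d\le\lambda_*$, and if no such $\lambda$ exists then $d=0$ always. The number $\lambda_*$ is not random. By Eq.~\eqref{eq:esseen}, $W_a$ falls in any interval of length $\lambda_*$ with probability at most
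\[
C_0\{2\alpha q\,n(a,\lambda_*)\}^{-1/2}\le C/\sqrt k .
\]
Conditioning on $\zeta$ and covering by such intervals, we obtain
\[
\PP\big(|W_a|\le D\lambda_*|\zeta|\big)\le(2D\,\E|\zeta|+1)\,C/\sqrt k .
\]
The two error distribution functions thus differ by at most $C/\sqrt{\log T}$, uniformly in $x$ and in the field. The same estimator $\widehat F$ therefore proves Theorem~\ref{thm:ratio}(i). \hfill$\square$

\section{Why the logarithmic rate cannot be improved (Theorems~\ref{thm:ratio}(ii) and~\ref{thm:dither}(ii))}
\label{app:log}

It is enough to prove Theorem~\ref{thm:dither}(ii), since $\widehat r$ is $0$-close to itself. Suppose that $W_2\le\eta/\log T$ and that $\widetilde r$ is $(\eta/\log T)$-close to $\widehat r$. The constant $\eta>0$ will be chosen small, depending only on $\alpha$.

\paragraph{Two field distributions.}
Put $\theta=2\pi\alpha$ and $\lambda=(1+2\cos\theta)/3$, so that $|\lambda|<1$. In this appendix, let $K$ be the least even integer with
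\[
(\alpha+q|\lambda|)^K\le1/(2T).
\]
Then $2\le K\le C\log T$ and $|\lambda|^K\le\frac14$. For small $\eta$ we have $KW_2\le C\eta\le\frac14$, and so $N\ge1/W_2>K$. Order the weights so that $\beta_1\ge\beta_2\ge\cdots$. For $x\in\{-1,0,1\}^K$, set $r_i=x_i/\beta_i$ for $i\le K$ and $r_i=0$ otherwise. Then $\bar r=\sum_ix_i$, and $R=\sum_{i\le K}s_ix_i$ is an integer.

Let $\mu_0$ be the uniform distribution of $x$, under which $\E_0e^{i\theta\bar r}=\lambda^K$. Let $\mu_\pm$ have densities
\[
1\pm\tfrac12(\cos\theta\bar r-\lambda^K)
\]
with respect to $\mu_0$. These lie in $[0,2]$ and have mean one.

\paragraph{The record does not distinguish them.}
If $m$ of the first $K$ sites are missing, then under $\mu_0$ the conditional mean of $e^{i\theta\bar r}$ given the snapshot has modulus $|\lambda|^m$. The two densities of the snapshot therefore differ by at most $2|\lambda|^m$. The total variation distance for one snapshot is at most $\E|\lambda|^m=(\alpha+q|\lambda|)^K$, and for the record it is at most $\frac12$.

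\paragraph{The linearized errors differ.}
Let $X=R/\alpha-\bar r$. Since $R$ is an integer, $\cos\theta X=\cos\theta\bar r$. Since $K$ is even, $\E_0\cos2\theta\bar r\ge0$. Hence
\begin{equation}\label{eq:gap}
\E_+\cos\theta X-\E_-\cos\theta X=\E_0\cos^2\theta\bar r-\lambda^{2K}\ge\tfrac12-\tfrac1{16}>\tfrac14 .
\end{equation}
For each field, $\E X^2\le K/\alpha$. Put $H=(32K/\alpha)^{1/2}$. Let $h(x)$ be $\cos\theta x$ multiplied by the piecewise linear function that equals one on $[-H,H]$ and zero outside $[-2H,2H]$. Then $|h|\le1$, $|h'|\le8$, and $\|h'\|_1\le32H$. Chebyshev's inequality gives $\E_\pm|h(X)-\cos\theta X|\le\frac1{32}$.

\paragraph{The actual error is close to the linearized one.}
The first $K$ sites have total weight at most $(KW_2)^{1/2}\le\frac12$. Applying Eq.~\eqref{eq:chernoff} to $\sum_{i>K}s_i\beta_i/\beta_K$ gives
\[
\PP(S<\alpha/4)\le e^{-\alpha/(16\beta_K)}\le C\beta_K^2\le C\eta .
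\]
The densities of $\mu_\pm$ are at most $2$, so $\E_\pm R^2\le2K$ and $\E_\pm\bar r^2\le2K$. Also $|\widehat r|\le1/\beta_K$ always. Splitting according to whether $S<\alpha/4$, we find $\E_\pm(\widehat r-\bar r)^2\le CK$, and therefore $\E_\pm|\widetilde r-\widehat r|\le C\sqrt\eta$.

On $S\ge\alpha/4$ we have $|\widehat r-\bar r-X|\le4|R|\,|S-\alpha|/\alpha^2$. By the Cauchy--Schwarz inequality, this bound has mean at most $C(KW_2)^{1/2}\le C\sqrt\eta$. Altogether,
\[
\E_\pm|h(\widetilde r-\bar r)-h(X)|\le C\sqrt\eta\le\tfrac1{32}
\]
when $\eta$ is small. By Eq.~\eqref{eq:gap}, the numerator in Eq.~\eqref{eq:lecam} is then at least $\frac18$. Hence $\Risk(\widetilde r)\ge1/(1024H)\ge c/\sqrt{\log T}$. \hfill$\square$

\section{Why no rule attains the parametric rate below one half (Theorem~\ref{thm:half}(ii))}
\label{app:half}

Thinning a count replaces its generating function $V(z)$ by $V(q+\alpha z)$. The record therefore sees $V$ only on the disc of radius $\alpha$ about $q$. We show that the error of any rule, at frequency $\pi$, sees $V$ on the mirror image of this disc. When $\alpha<\frac12$ the two discs are disjoint.

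\paragraph{A polynomial that separates the discs.}
Choose $\alpha<\alpha_1<\alpha_2<q$, and let $\mathcal D_\pm$ be the closed discs of radius $\alpha_2$ about $\pm q$. By Runge's theorem there is a polynomial $P$ with $|P|\le\frac1{20}$ on $\mathcal D_+$ and $|1-P|\le\frac1{20}$ on $\mathcal D_-$. Both discs are symmetric under conjugation, so we may take its coefficients to be real. For odd $m$ put
\[
P_m=\sum_{j>m/2}\binom mjP^j(1-P)^{m-j}.
\]
On $\mathcal D_+$ we have $|P_m|\le2^m(21/400)^{m/2}\le2^{-m}$, and in the same way $|1-P_m|\le2^{-m}$ on $\mathcal D_-$. Write
\[
V(z)=P_m(z)-P_m(1)=\sum_{n\le K}v_nz^n,
\]
where now $K=m\deg P$, and put $v_n=0$ for $n>K$. Since $1\in\mathcal D_+$,
\[
|V|\le2^{1-m}\text{ on }\mathcal D_+,\qquad|V-1|\le2^{1-m}\text{ on }\mathcal D_-.
\]
Also $\sum_nv_n=0$, and $\sum_n|v_n|\le\Lambda^m$ for a constant $\Lambda\ge2$ that depends only on $P$.

\paragraph{Two field distributions.}
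Let $L=\lceil2(K+1)/\alpha\rceil$ and $\varepsilon=\Lambda^{-m}/L$. Under $\mu_\pm$, draw $n\in\{0,\dots,L-1\}$ with probabilities $1/L\pm\varepsilon v_n$. Then choose $n$ sites uniformly at random, and set $r_i=M/\beta_i$ on them and $r_i=0$ elsewhere. Thus $\bar r=Mn$. The number $M>0$ is chosen last.

Given $n$, the numbers of reported nonzero values and of reported zeros are independent, with distributions $\Bin(n,\alpha)$ and $\Bin(N-n,\alpha)$. Given these numbers, the locations are uniform. Let $Q_j$ be the distribution of a snapshot with $j$ nonzero values and $\Bin(N-L,\alpha)$ zeros, at uniform locations. Given $n$, the distribution of the snapshot is within total variation distance $\eta_N$ of
\[
\sum_j\binom nj\alpha^jq^{n-j}Q_j .
\]
Here $\eta_N$ is the largest distance between $\Bin(N-n,\alpha)$ and $\Bin(N-L,\alpha)$ for $n<L$. It tends to zero as $N\to\infty$, and it does not depend on $M$, the weights, or the rule.

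\paragraph{The record does not distinguish them.}
The count $j$ has distribution $p_\pm(j)=p_0(j)\pm\varepsilon\widetilde v_j$, where $\sum_j\widetilde v_jw^j=V(q+\alpha w)$. By Parseval's identity, $\sum_j\widetilde v_j^{\,2}\le4^{1-m}$, and $\widetilde v_j=0$ for $j>K$. For $j\le K$,
\[
p_0(j)=\frac1L\sum_{n<L}\binom nj\alpha^jq^{n-j}=\frac{\PP(\Bin(L,\alpha)>j)}{\alpha L}\ge\frac1{5L}.
\]
The second equality sums over the time of the $(j+1)$th success, and the inequality follows from Eq.~\eqref{eq:chernoff}. The $\chi^2$ divergence of $p_\pm$ from $p_0$ is therefore at most $20(2\Lambda)^{-2m}$.

Let $m$ be the least odd integer for which
\[
20(2\Lambda)^{-2m}\le\frac1{10T}\qquad\text{and}\qquad\frac{2^{1-m}}{1-\alpha/\alpha_1}\le\frac14 .
\]
The $T$-fold products of $p_+$ and $p_-$ are then within total variation distance $(e^{1/10}-1)^{1/2}<\frac13$. For large $N$, the distributions of the record are within $\frac13+2T\eta_N\le\frac12$.

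\paragraph{The errors of every rule differ.}
Fix a smooth probability density $\phi$ supported on $|\theta-\pi|\le\alpha_2-\alpha_1$, and let $h(x)=\int e^{i\theta x}\phi(\theta)\,d\theta$. Then $|h|\le1$, $h(0)=1$, and $\|h'\|_1\le C$. Put $g_j(\theta)=\E_{Q_j}e^{i\theta\widetilde r/M}$, and define $b_j(\theta)$ by
\[
\sum_jb_j(\theta)w^j=V\big(e^{-i\theta}(q+\alpha w)\big).
\]
Up to an error of at most $4\eta_N$,
\[
\E_+h\Big(\frac{\widetilde r-\bar r}{M}\Big)-\E_-h\Big(\frac{\widetilde r-\bar r}{M}\Big)
=2\varepsilon\int\phi(\theta)\sum_jg_j(\theta)\,b_j(\theta)\,d\theta .
\]
For $\theta$ in the support of $\phi$ and $|w|\le\alpha_1/\alpha$, the point $e^{-i\theta}(q+\alpha w)$ lies in $\mathcal D_-$. Cauchy's estimate gives
\[
|b_0(\theta)-1|+\sum_{j\ge1}|b_j(\theta)|\le2^{1-m}\sum_{j\ge0}(\alpha/\alpha_1)^j\le\tfrac14 .
\]
Since $|g_j|\le1$, the integral is within $\frac14$ of $\E_{Q_0}h(\widetilde r/M)$. Under $Q_0$ every reported value is zero, so the distribution of $\widetilde r$ does not depend on $M$. Thus $\E_{Q_0}h(\widetilde r/M)\to1$ as $M\to\infty$.

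Choose $N_0$ so that $2T\eta_N\le\frac16$ and $4\eta_N\le\varepsilon/2$ for $N\ge N_0$. Given the network and the rule, choose $M$ so that $\E_{Q_0}h(\widetilde r/M)$ is within $\frac14$ of one. The difference above then has modulus at least $\varepsilon/2$. Rescaling the argument of $h$ does not change $\|h'\|_1$, so Eq.~\eqref{eq:lecam} gives $\Risk(\widetilde r)\ge c\,\varepsilon$.

Finally, the choice of $m$ gives $L\le C\log T$ and $\Lambda^{-m}\ge c\,T^{-\kappa_0}$, where
\[
\kappa_0=\frac{\log\Lambda}{2\log(2\Lambda)}<\frac12 .
\]
The theorem follows with any $\kappa\in(\kappa_0,\frac12)$. \hfill$\square$

\end{document}
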